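\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[total={5.9in,8.4in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\T{\mathbb{T}}
\def\Z{\mathbb{Z}}
\def\cD{{\mathcal D}}
\def\cE{{\mathcal E}}
\def\cF{{\mathcal F}}
\def\cL{{\mathcal L}}
\def\cM{{\mathcal M}}
\def\d{\mathrm{d}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Synchronization and Transience\\ in a Long-Range Kuramoto Game}
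\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discounted Kuramoto game is studied on a lattice, with fixed summable
weights in place of the mean field interaction. On every finite torus it has
exactly one open-loop Nash equilibrium in stationary Lipschitz feedback form.
In one dimension, for completely monotone and regularly varying weights, this
equilibrium is shown to synchronize at strong coupling, uniformly over tori of
even size, if and only if the random walk defined by the weights is transient.
It is incoherent at weak coupling, so the transient case exhibits a phase
transition. When the range of a bounded weight profile is sent to infinity
after the size of the torus, the stationary solutions of the Kuramoto mean
field game are recovered in the transient case, while the recurrent game stays
incoherent. In higher dimensions we obtain a sufficient and a necessary
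condition, which do not match. The main tool is a reflection inequality, with
an explicit defect, for a sum of entropy and Fisher information.
\end{abstract}

\section{Introduction}

The Kuramoto model \cite{Kur,ABVRS} explains how a population of noisy
oscillators can acquire a common phase. In its game version
\cite{YMMS,CCS} the dynamics are not prescribed: each oscillator chooses its
drift, and pays both for its effort and for its disagreement with the others.
Carmona, Cormier and Soner \cite{CCS} proved that the mean field game with
discount rate $\beta$ and noise level $\sigma$ has synchronized stationary
solutions once the interaction parameter $\kappa$ exceeds
\begin{equation}\label{eq:kc}
\kappa_c:=\beta\sigma^2+\sigma^4/2 .
\end{equation}
H\"ofer \cite{Hof} showed that all equilibria become incoherent when
$\kappa<\kappa_c$. Munoz \cite{Mun} showed that the synchronized solution is
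unique up to rotation, following work of Cesaroni and Cirant \cite{CC} on the
ergodic game at large $\kappa$.

In these results every oscillator cares equally about all the others, and no
player has any influence on another. We ask whether rational oscillators still
organize when they care mostly about those nearby. Place a player at each site
$x$ of the discrete torus $\Lambda=(\Z/L\Z)^d$. Her phase follows
$\d X^x_t=\alpha^x_t\,\d t+\sigma\,\d B^x_t$, and she minimizes
\begin{equation}\label{eq:cost}
\E\int_0^\infty e^{-\beta t}\Big[\kappa\sum_{y\in\Lambda}J_L(x-y)\,
2\sin^2\Big(\frac{X^x_t-X^y_t}2\Big)+\frac12(\alpha^x_t)^2\Big]\d t .
\end{equation}
Here $J_L$ is the periodization of a fixed probability kernel $J$ on $\Z^d$.
The finite game of \cite{CCS} has the constant weight $1/|\Lambda|$ instead.
In \eqref{eq:cost} neighbours keep an influence of order one as $L\to\infty$,
and there is no reduction to a representative player.

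This game has a unique Markovian open-loop equilibrium
(Proposition~\ref{p:eq}), and we study its long-run law on large tori of even
side. Theorem~\ref{th:main} settles the question for $d=1$ when $J$ is a
completely monotone and regularly varying function of the distance:
\emph{the equilibrium synchronizes for large $\kappa$ if and only if the random
walk with step law $J$ is transient.} Thus weights $|x|^{-s}$ with $1<s<2$ lead
to synchronization. Weights $|x|^{-2}$ never do, however large the penalty for
disagreement. The equilibrium is incoherent for small $\kappa$ by
Lemma~\ref{lem:weak}, so the transient games have a phase transition.

The same criterion decides whether the mean field game is a correct
description. Dilate a bounded profile of this class by a factor $\ell$, and let
$\ell\to\infty$ after $L\to\infty$. By Theorem~\ref{th:mf}, in the transient
case the empirical distribution of the phases approaches the stationary
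solutions of \cite{CCS}, with the threshold \eqref{eq:kc}. In the recurrent
case it is uniform for every $\ell$ and $\kappa$.

Stochastic differential games on large graphs have been analyzed in
linear-quadratic models \cite{Del,LS} and under convexity, monotonicity or
smallness conditions \cite{CJR,CR,NT}. These works establish the mean field
approximation on dense graphs, or the decay of influence on sparse ones. The
transitions in \cite{CCS,HKK} concern mean field interactions. We are not aware
of an earlier proof in the literature that a continuous symmetry is broken in a
discounted differential game with fixed summable weights.

Without optimization, the stationary law of the Kuramoto dynamics is the Gibbs
measure of the XY model. There the role of transience is classical. Order on
the line goes back to Dyson \cite{Dys} for Ising spins and to Kunz and Pfister
\cite{KP} for rotators. The infrared bounds of \cite{FSS,FILS} give order for
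transient reflection positive kernels, and the Mermin--Wagner argument
\cite{Mer,BPK} excludes it for recurrent ones; see \cite{Bis}. In the game the
stationary density is proportional to $\exp(-2V/\sigma^2)$, where $V$ solves a
Hamilton--Jacobi--Bellman equation in $L^d$ variables. The function $V$ is not
explicit, and neither reflection positivity nor correlation inequalities are
known for this density.

We use instead that the density minimizes a sum of entropy, Fisher information
and interaction energy. This is the many-player form of the free energy in
\cite{Hof,CCRW}. Given a law on the two halves of the torus, we observe a noisy
midpoint of the halves and duplicate each of them conditionally on this
observation. On average, the sum of entropy and energy does not increase. The
Fisher information increases by at most a multiple of the \emph{trace} of the
interaction across the cut, and on the line this trace is at most one,
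whatever the range of $J$. The result is an infrared bound that has the
optimal order in one dimension. In the other direction, discounting makes $V$
semiconcave with a constant that does not depend on the number of players, and
this suffices for Mermin's argument.

Several questions are left open. For $d\ge2$ our sufficient condition is
stronger than transience; in particular, nearest-neighbour weights in $d\ge3$
are not covered. We do not prove monotonicity in $\kappa$, and so do not show
that a single threshold separates the two phases. Closed-loop equilibria are
not considered.

After fixing notation, we define the game in Section~\ref{s.game} and state the
results in Section~\ref{s.main}. The variational problem is introduced in
Section~\ref{s.control} and the reflection inequality in
Section~\ref{s.reflect}. Synchronization is proved in Section~\ref{s.sync},
incoherence in Section~\ref{s.incoherent}, and the mean field limit in
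Section~\ref{s.mf}. The appendices treat the uniqueness of the equilibrium and
the game with infinitely many players.

\section{Notation}

The constants $\beta,\sigma,\kappa$ are positive. The circle
$\T=\R/2\pi\Z$ carries the uniform probability measure $U$. We metrize weak
convergence on $\T$ by
$\dist(\mu,\mu'):=\sum_{n\ge1}2^{-n}|\mu(e^{in\cdot})-\mu'(e^{in\cdot})|$,
where $\mu(f)=\int f\,\d\mu$.

For a finite set $\Lambda$, let $\cD$ be the set of smooth, strictly positive
probability densities on $\T^\Lambda$. For $\nu,\rho\in\cD$ set
\[
\Ent(\nu|\rho):=\nu\big(\log(\nu/\rho)\big),\qquad
I(\nu|\rho):=\nu\big(|\nabla\log(\nu/\rho)|^2\big),
\]
and omit $\rho$ when $\rho\equiv1$. The following non-negative functional is
used throughout:
\[
G(\nu):=a\,I(\nu)+b\,\Ent(\nu),\qquad a:=\sigma^4/8,\quad b:=\beta\sigma^2/2 .
\]
For a vector valued map $Y$, $|\nabla Y|$ is the Hilbert--Schmidt norm of its
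derivative. We regard $\C^\Lambda$ as a real Euclidean space with
$\langle f,g\rangle=\operatorname{Re}\sum_xf_x\bar g_x$.

From now on $\Lambda=(\Z/L\Z)^d$, \emph{the side $L$ is even}, and $N=L^d$.
For $x\in\Z^d$, $|x|$ is the $\ell^1$ norm. Frequencies $k$ range over
$(2\pi/L)\Z^d\cap(-\pi,\pi]^d$, with $\|k\|=\max_i|k_i|$ and
$e_k(x)=e^{ik\cdot x}$. For $\theta\in\T^\Lambda$ put
\[
S_x:=e^{i\theta_x},\qquad
\hat S(k):=\frac1N\sum_xe^{-ik\cdot x}S_x,\qquad
M:=\hat S(0),\qquad
\bar\mu:=\frac1N\sum_x\delta_{\theta_x}.
\]
So $M$ is the Kuramoto order parameter, and $\sum_k|\hat S(k)|^2=1$.

\section{Kuramoto game on a lattice}\label{s.game}

A \emph{kernel} is an even function $J:\Z^d\to[0,\infty)$ with $J(0)=0$ and
$\sum_xJ(x)=1$. Set
\[
J_L(x):=\sum_{z\in\Z^d}J(x+Lz),\qquad
\eps(k):=\sum_xJ(x)(1-\cos k\cdot x).
\]
We call $J$ \emph{transient} if $\int_{[-\pi,\pi]^d}\d k/\eps(k)<\infty$, and
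\emph{recurrent} otherwise. By the Chung--Fuchs criterion \cite{Spi}, this is
the type of the random walk with step law $J$.

Fix a filtered probability space with independent $(\cF_t)$-Brownian motions
$(B^x)_{x\in\Lambda}$ and an $\cF_0$-measurable initial state $X_0$. A control
is \emph{admissible} if it is progressively measurable and
$\|\alpha\|^2:=\E\int_0^\infty e^{-\beta t}|\alpha_t|^2\d t<\infty$.

\begin{definition}
A family $\alpha=(\alpha^x)_{x\in\Lambda}$ of admissible controls is an
(open-loop) \emph{Nash equilibrium} if each $\alpha^x$ minimizes
\eqref{eq:cost} while the processes $\alpha^y$, $y\ne x$, are kept fixed. It is
\emph{Markovian} if $\alpha_t=-p(X_t)$ for a Lipschitz map
$p:\T^\Lambda\to\R^\Lambda$.
\end{definition}

For $f\in\C^\Lambda$ let $Q(f):=\frac14\sum_{x,y}J_L(x-y)|f_x-f_y|^2$, and set
\begin{equation}\label{eq:H}
H(\theta):=Q(S)=\frac12\sum_{x,y}J_L(x-y)\big(1-\cos(\theta_x-\theta_y)\big)
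=\frac N2\sum_k\eps(k)|\hat S(k)|^2 .
\end{equation}
For smooth $g$, the equation
\begin{equation}\label{eq:hjb}
\beta V-\frac{\sigma^2}2\Delta V+\frac12|\nabla V|^2=g
\qquad\text{on }\T^\Lambda
\end{equation}
has a unique smooth solution $V_g$, by classical elliptic theory \cite{GT}.
Let $\rho_g\in\cD$ be proportional to $\exp(-2V_g/\sigma^2)$. We write $V$ and
$\rho$ when $g=\kappa H$. The next result is proved in Appendix~\ref{app:eq}.

\begin{proposition}\label{p:eq}
For every kernel and all $L$, $\kappa$ and $X_0$, the control
$\alpha_t=-\nabla V(X_t)$ is the unique Markovian Nash equilibrium. The law of
$X_t$ converges to $\rho$ as $t\to\infty$. If $\kappa<\beta^2/8$, there is no
other Nash equilibrium, Markovian or not.
\end{proposition}

By uniqueness for \eqref{eq:hjb}, $V$ and $\rho$ are invariant under
translations of $\Lambda$ and under a common rotation of all phases. The
long-run coherence of the population is measured by
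\[
R_L(\kappa):=\rho(|M|^2)=\lim_{t\to\infty}\E\Big|\frac1N\sum_xe^{iX^x_t}\Big|^2 .
\]

\begin{definition}
The game \emph{synchronizes} at $\kappa$ if
$\liminf_{L\to\infty}R_L(\kappa)>0$. It is \emph{incoherent} at $\kappa$ if
$R_L(\kappa)\to0$.
\end{definition}

\begin{definition}
A \emph{profile} is a function $\varphi:(0,\infty)\to(0,\infty)$ that is
completely monotone, is regularly varying at infinity, and satisfies
$\int_1^\infty t^{d-1}\varphi(t)\d t<\infty$. Its kernel of \emph{range}
$\ell\ge1$ is
\[
J^\ell(x):=\varphi(|x|/\ell)/Z_\ell\quad(x\ne0),\qquad
Z_\ell:=\sum_{x\ne0}\varphi(|x|/\ell).
\]
\end{definition}

\section{Main results}\label{s.main}

The decay condition in our results is
\begin{equation}\label{eq:T}
\int_1^\infty\frac{\d t}{t^{d+2}\,\varphi(t)}<\infty .
\end{equation}
It is unchanged when $\varphi$ is replaced by the profile $\varphi(\cdot/\ell)$.

\begin{theorem}[One dimension: the transience criterion]\label{th:main}
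Let $d=1$, and let $J=J^\ell$ for a profile $\varphi$ and some $\ell\ge1$. For
all $\beta,\sigma>0$, the following are equivalent:
\begin{enumerate}[\rm(i)]
\item the game synchronizes for all sufficiently large $\kappa$;
\item the game fails to be incoherent for some $\kappa$;
\item $J$ is transient;
\item condition \eqref{eq:T} holds.
\end{enumerate}
\end{theorem}

This follows from two theorems that are valid in every dimension.

\begin{theorem}[Slow decay: synchronization]\label{th:sync}
Let $J=J^\ell$ for a profile satisfying \eqref{eq:T} and some $\ell\ge1$. Then
$\inf_LR_L(\kappa)\to1$ as $\kappa\to\infty$.
\end{theorem}

\begin{theorem}[Recurrence: incoherence]\label{th:rec}
Let $J$ be any recurrent kernel. For every $\kappa$, the game is incoherent and
$\rho(\dist(\bar\mu,U))\to0$ as $L\to\infty$.
\end{theorem}

\begin{lemma}[Weak interaction: incoherence]\label{lem:weak}
If $\kappa<\min\{\beta^2/8,\ \beta\sigma^2/128\}$, then $R_L(\kappa)\le2/N$ for
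every kernel and every $L$.
\end{lemma}

To compare with the mean field game, let $\mu^\gamma$ be the measure $\rho_g$
on $\T$ for a single player with $g=-\gamma\cos$, and let
$F_\kappa(\gamma):=\kappa\mu^\gamma(\cos)$ for $\gamma\ge0$. By
\cite[Sections 6 and 7]{CCS}, the stationary solutions of the mean field game
are the rotations of the measures $\mu^\gamma$ with $\gamma=F_\kappa(\gamma)$.
Moreover $\gamma\mapsto\mu^\gamma$ is continuous, $\mu^0=U$, and
$F'_\kappa(0)=\kappa/\kappa_c$. By \cite[Theorem 1.1]{Mun}, $F_\kappa$ is
strictly concave on $[0,\infty)$. Its largest fixed point
$\gamma_*\in[0,\kappa]$ is therefore positive exactly when $\kappa>\kappa_c$.
Let $\cM_\kappa$ be the set of rotations of $\mu^{\gamma_*}$.

\begin{theorem}[Long range: the mean field game]\label{th:mf}
Let $J=J^\ell$ for a bounded profile $\varphi$, and fix $\kappa$.
\begin{enumerate}[\rm(i)]
\item If \eqref{eq:T} holds, then
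\[
\lim_{\ell\to\infty}\limsup_{L\to\infty}
\Big[\rho\big(\dist(\bar\mu,\cM_\kappa)\big)
+\big|R_L(\kappa)-(\gamma_*/\kappa)^2\big|\Big]=0 .
\]
In particular, if $\kappa>\kappa_c$, the game synchronizes for all large $\ell$.
\item If $d=1$ and \eqref{eq:T} fails, then $\rho(\dist(\bar\mu,U))\to0$ as
$L\to\infty$, for every $\ell$.
\end{enumerate}
\end{theorem}

Synchronization also produces a circle of stationary equilibria of the game
with one player at each site of $\Z^d$, in which $J$ replaces $J_L$ in
\eqref{eq:cost}. The proof is in Appendix~\ref{app:inf}.

\begin{corollary}[Infinitely many players]\label{cor:inf}
Suppose that the game synchronizes at $\kappa$. There is $m>0$ such that, for
every $\psi\in\T$, the game on $\Z^d$ has a Nash equilibrium on some filtered
probability space, with a stationary state process and
$\E e^{iX^x_t}=me^{i\psi}$ for all $x$ and $t$.
\end{corollary}

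\subsection{Illustration of the results}

The profiles $t^{-s}$ and $(1+t)^{-s}$, with $s>d$, satisfy \eqref{eq:T}
exactly when $s<d+1$. On the line, the criterion also resolves the borderline
$s=2$. The profile
\[
\varphi(t)=\int_0^{1/2}\lambda\,\log^p(1/\lambda)\,e^{-\lambda t}\,\d\lambda
\ \sim\ t^{-2}\log^pt
\]
leads to synchronization at large $\kappa$ if and only if $p>1$.

If $\beta\ge9\sigma^2$, then $\kappa_c<\beta^2/8$. Take $\kappa$ between these
two values, and a large $\ell$ in Theorem~\ref{th:mf}(i). Then every finite game
has exactly one Nash equilibrium, and the game synchronizes.

\section{The variational problem}\label{s.control}

\begin{lemma}\label{lem:var}
For smooth $g$ on $\T^\Lambda$ there is a constant $c(g)$ such that
\[
G(\nu)+\nu(g)=c(g)+a\,I(\nu|\rho_g)+b\,\Ent(\nu|\rho_g),\qquad\nu\in\cD .
\]
In particular, $\rho$ minimizes $\cE(\nu):=G(\nu)+\kappa\nu(H)$ over $\cD$.
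\end{lemma}

\begin{proof}
Since $\log\rho_g=-2V_g/\sigma^2+\text{const}$, integration by parts gives
\begin{align*}
aI(\nu|\rho_g)&=aI(\nu)+\nu\Big(-\frac{\sigma^2}2\Delta V_g+\frac12|\nabla V_g|^2\Big),\\
b\Ent(\nu|\rho_g)&=b\Ent(\nu)+\nu(\beta V_g)+\text{const}.
\end{align*}
Add these identities and use \eqref{eq:hjb}.
\end{proof}

Our competitors for $\rho$ are built by conditioning on a noisy observation.
The next lemma bounds the cost of doing so.

\begin{lemma}\label{lem:obs}
Let $\theta$ have density $\nu\in\cD$, and let $Y:\T^\Lambda\to\R^n$ be smooth.
Put $Z=Y(\theta)+\tau\xi$, where $\tau>0$ and $\xi$ is an independent standard
Gaussian vector. Then the conditional density $\nu_z$ of $\theta$ given $Z=z$
belongs to $\cD$, and
\[
\E\,G(\nu_Z)\le G(\nu)+\tau^{-2}\Big[a\,\nu(|\nabla Y|^2)+\frac b2\,\nu(|Y|^2)\Big].
\]
\end{lemma}

\begin{proof}
The density $\nu_z$ is proportional to $\nu\exp(-|z-Y|^2/2\tau^2)$. Hence
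$\nabla\log\nu_Z(\theta)=\nabla\log\nu(\theta)+\tau^{-1}(\nabla Y)^\top\xi$, and
$\E I(\nu_Z)=I(\nu)+\tau^{-2}\nu(|\nabla Y|^2)$.

The difference $\E\Ent(\nu_Z)-\Ent(\nu)$ is the mutual information of $\theta$
and $Z$. It is at most the mean relative entropy of the law of $Z$ given
$\theta$ with respect to any fixed law. Choosing the law of $\tau\xi$ gives the
bound $\nu(|Y|^2)/2\tau^2$.
\end{proof}

\section{Reflections}\label{s.reflect}

\subsection{A doubling inequality}

Let $\Lambda_+$ be a finite set. For $i=1,2$, let $W_i:\T^{\Lambda_+}\to\R$ and
$A_i:\T^{\Lambda_+}\to\R^n$ be smooth. Define
\[
E_{ij}:=\inf_\nu\Big\{G(\nu)+\nu\big(W_i(u)+W_j(v)+|A_i(u)-A_j(v)|^2\big)\Big\},
\]
where $\nu$ ranges over the smooth positive densities of pairs
$(u,v)\in\T^{\Lambda_+}\times\T^{\Lambda_+}$.

\begin{lemma}\label{lem:double}
If $|\nabla A_1|^2\le c$ and $|\nabla A_2|^2\le c$, then
$E_{11}+E_{22}\le2E_{12}+8ac/b$.
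\end{lemma}

Without the Fisher information, this is the Schwarz inequality behind
reflection positivity \cite{FSS,FILS}. It is also closely related to the
positivity of the Sinkhorn divergence \cite{Fey}. What matters for us is that
the defect depends neither on $n$ nor on the size of $A_i$.

\begin{proof}
Let $(u,v)$ have density $\nu$, let $\xi$ be an independent standard Gaussian
vector in $\R^n$, and set
\[
Z:=\tfrac12\big(A_1(u)+A_2(v)\big)+\sqrt{b/8}\ \xi .
\]
Given $Z$, let $\tilde u$ be a conditionally independent copy of $u$, and
$\tilde v$ one of $v$. Denote the densities of $(u,\tilde u)$ and
$(v,\tilde v)$ by $\nu_1$ and $\nu_2$. We write $f(\cdot)$ for the joint density
of the indicated variables, with Lebesgue measure as reference for $Z$, and
$\Ent(\cdot)$ for $\int f\log f$. As $Z$ has Gaussian tails, these entropies are
finite and $\nu_1,\nu_2$ are smooth and positive.

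\medskip\noindent\emph{Step 1: entropy and energy.}
For $y_1,y_2,z\in\R^n$,
\[
2|y_1-z|^2+2|y_2-z|^2=|y_1-y_2|^2+4\big|z-\tfrac12(y_1+y_2)\big|^2 .
\]
By Jensen's inequality, every probability density $\chi$ on $\R^n$ with finite
second moment satisfies
\begin{equation}\label{eq:gibbs}
\int\chi(z)\Big[b\log\chi(z)+2|y_1-z|^2+2|y_2-z|^2\Big]\d z\ \ge\ |y_1-y_2|^2+c_n,
\end{equation}
where $c_n=-b\log\int e^{-4|z|^2/b}\d z$. Equality holds for the Gaussian
density with mean $(y_1+y_2)/2$ and covariance $b/8$ times the identity.
Applied to the law of $Z$ given $(u,v)$, the equality case yields
\begin{multline}\label{eq:e12}
b\Ent(\nu)+\E|A_1(u)-A_2(v)|^2+c_n\\
=b\Ent(u,v,Z)+2\E|A_1(u)-Z|^2+2\E|A_2(v)-Z|^2 .
\end{multline}
Next apply \eqref{eq:gibbs} to the law of $Z$ given $(u,\tilde u)$. Conditional
independence gives $\Ent(u,\tilde u,Z)=2\Ent(u,Z)-\Ent(Z)$, and so
\begin{equation}\label{eq:e11}
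b\Ent(\nu_1)+\E|A_1(u)-A_1(\tilde u)|^2+c_n
\le b\big[2\Ent(u,Z)-\Ent(Z)\big]+4\E|A_1(u)-Z|^2 .
\end{equation}
The same inequality holds for $\nu_2$, $A_2$ and $v$. Conditional mutual
information is non-negative, that is,
\[
\Ent(u,Z)+\Ent(v,Z)-\Ent(Z)\le\Ent(u,v,Z).
\]
Hence the right sides of \eqref{eq:e11} and of its analogue add up to at most
twice the right side of \eqref{eq:e12}. The constants $c_n$ cancel, and
\begin{multline}\label{eq:step1}
b\Ent(\nu_1)+b\Ent(\nu_2)+\E|A_1(u)-A_1(\tilde u)|^2+\E|A_2(v)-A_2(\tilde v)|^2\\
\le2b\Ent(\nu)+2\E|A_1(u)-A_2(v)|^2 .
\end{multline}

\noindent\emph{Step 2: Fisher information.}
Differentiation under the integral sign gives
\begin{align*}
\nabla_u\log\nu_1(u,\tilde u)&=\E\big[\nabla_u\log f(u,Z)\,\big|\,u,\tilde u\big],\\
\nabla_u\log f(u,Z)&=\E\big[\nabla_u\log f(u,v,Z)\,\big|\,u,Z\big],\\
\nabla_u\log f(u,v,Z)&=\nabla_u\log\nu(u,v)+\sqrt{2/b}\ (\nabla A_1)^\top\xi .
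\end{align*}
By the symmetry of $\nu_1$ and Jensen's inequality,
$I(\nu_1)\le2\E|\nabla_u\log\nu|^2+4c/b$. Adding the corresponding bound for
$\nu_2$, we obtain
\begin{equation}\label{eq:step2}
I(\nu_1)+I(\nu_2)\le2I(\nu)+8c/b .
\end{equation}

Now use $\nu_1$ as a competitor for $E_{11}$ and $\nu_2$ for $E_{22}$. The terms
containing $W_1$ and $W_2$ add up to $2\E[W_1(u)+W_2(v)]$. Combine this with
\eqref{eq:step1} and \eqref{eq:step2}, and take the infimum over $\nu$.
\end{proof}

\subsection{Gaussian domination with a defect}\label{ss.gd}

For $\lambda>0$, the probability distribution
$p_\lambda(x):=\tanh^d(\lambda/2)\,e^{-\lambda|x|}$ on $\Z^d$ has the Fourier
transform
\begin{equation}\label{eq:phat}
\hat p_\lambda(k)=\prod_{i=1}^d\frac{\cosh\lambda-1}{\cosh\lambda-\cos k_i}\in(0,1].
\end{equation}
We say that a kernel $J$ is a \emph{mixture} if
$J(x)=\int p_\lambda(x)\zeta(\d\lambda)$ for $x\ne0$, where $\zeta$ is a
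positive measure on $(0,\infty)$.

Fix a mixture and $t\in(0,1]$. Split $J=J^\flat+J^\sharp$ into the contributions
of $\lambda\le t$ and $\lambda>t$, and split $Q=Q^\flat+Q^\sharp$ accordingly.
For $h\in\C^\Lambda$ set
\[
E(h):=\inf_{\nu\in\cD}\Big\{G(\nu)+\kappa\,\nu\big(Q^\sharp(S)+Q^\flat(S-h)\big)\Big\}.
\]
By Lemma~\ref{lem:var}, $E(h)=\cE(\rho)$ when $h$ is constant.

A \emph{wall} is the set of edges joining two consecutive layers $\{x_i=j\}$ and
$\{x_i=j+1\}$ of $\Lambda$. A wall and the opposite one cut $\Lambda$ into
halves $\Lambda_\pm$, which are exchanged by a reflection $\vartheta$. Let
$h^\pm$ be the $\vartheta$-invariant function that equals $h$ on $\Lambda_\pm$.

\begin{lemma}\label{lem:reflect}
For every wall and every $h$,
\[
\tfrac12E(h^+)+\tfrac12E(h^-)\le E(h)+\delta,\qquad
\delta:=\frac{\kappa\sigma^2}{2\beta}L^{d-1}.
\]
\end{lemma}

\begin{proof}
We may assume that $\Lambda_+=\{1\le x_1\le L/2\}$ and
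$\vartheta x=(1-x_1,x_2,\dots,x_d)$. For $x,y\in\Lambda_+$ put
$K_{xy}=J_L(x-\vartheta y)$, and define $K^\flat$ and $K^\sharp$ in the same way.

These matrices are positive semidefinite, as in \cite{FILS}. It suffices to
check this for a single $p_\lambda$, whose periodization is a product over the
coordinates. With $j=x_1+y_1-1$, the first factor is a positive multiple of
$e^{-\lambda j}+e^{-\lambda(L-j)}$, which is a sum of two positive matrices of
rank one. The other factors are circulant matrices, with positive eigenvalues
by \eqref{eq:phat}. Moreover,
\begin{equation}\label{eq:trace}
\tr K^\flat+\tr K^\sharp=L^{d-1}\sum_{j=1}^{L/2}J_L(2j-1,0,\dots,0)\le L^{d-1}.
\end{equation}

For $f\in\C^\Lambda$, let $f_1$ and $f_2$ be the restrictions of $f$ and
$f\circ\vartheta$ to $\Lambda_+$. Expanding the squares gives
\[
Q(f)=Q_+(f_1)+Q_+(f_2)+\tfrac12\big|K^{1/2}(f_1-f_2)\big|^2,
\]
where $Q_+(g):=\frac14\sum_{x,y\in\Lambda_+}(J_L(x-y)+K_{xy})|g_x-g_y|^2$. The
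same identity holds for $Q^\flat$ and $Q^\sharp$. On $\T^{\Lambda_+}$ define
\[
W_i:=\kappa Q^\sharp_+(S)+\kappa Q^\flat_+(S-h_i),\qquad
A_i:=\sqrt{\kappa/2}\,\Big((K^\sharp)^{1/2}S,\ (K^\flat)^{1/2}(S-h_i)\Big).
\]
Then $E(h)=E_{12}$, $E(h^+)=E_{11}$ and $E(h^-)=E_{22}$. The derivative of $S$
in $\theta_x$ is supported at $x$ and has modulus one there. Hence
$|\nabla A_i|^2=\frac\kappa2(\tr K^\sharp+\tr K^\flat)$. The claim follows from
Lemma~\ref{lem:double}, \eqref{eq:trace} and $4a/b=\sigma^2/\beta$.
\end{proof}

Let $j(h)$ be the number of walls at which $h$ \emph{jumps}, meaning that $h$
differs at the two ends of some edge of the wall. The next argument is a
penalized form of the usual proof of Gaussian domination \cite{Bis}.

\begin{proposition}\label{p:gd}
For every $h\in\C^\Lambda$, we have $E(h)\ge\cE(\rho)-\delta\,j(h)$.
\end{proposition}

\begin{proof}
Fix $\delta'>\delta$. Let $g$ minimize $E+\delta'j$ over the finite set of
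functions with values in $h(\Lambda)$. Suppose that $g$ jumps at some wall, and
reflect in that wall.

Neither $g^+$ nor $g^-$ jumps at this wall or at the opposite one. Any other
parallel jump of $g$ produces two jumps of one of $g^\pm$ and none of the
other. If $g^+$ or $g^-$ jumps at a transverse wall, then so does $g$. Therefore
$j(g^+)+j(g^-)\le2j(g)-2$. By Lemma~\ref{lem:reflect}, the mean of
$E+\delta'j$ over $g^\pm$ is at most $E(g)+\delta'j(g)+\delta-\delta'$. This
contradicts the choice of $g$.

Hence $g$ is constant, and $E(h)+\delta'j(h)\ge\cE(\rho)$. Let
$\delta'\downarrow\delta$.
\end{proof}

\section{Self-organization}\label{s.sync}

\subsection{An infrared bound}

Set $\hat s(k):=\rho(|\hat S(k)|^2)$, so that $\hat s(0)=R_L(\kappa)$ and
$\sum_k\hat s(k)=1$.

\begin{proposition}\label{p:ir}
Let $J$ be a mixture, let $t\in(0,1]$, and suppose that $w(t):=\zeta((0,t])>0$.
Then, for every $L$ and $\kappa$,
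\[
\sum_{t/2<\|k\|\le t}\hat s(k)\ \le\
C_d\Big(\frac{\sigma^2}\beta+\frac{\beta\sigma^2}\kappa\Big)\frac t{w(t)},
\]
where $C_d$ depends only on $d$.
\end{proposition}

\begin{proof}
\emph{Step 1: blocks.}
Write $w=w(t)$. Since $\int(1-p_\lambda(0))\zeta(\d\lambda)=1$ and
$p_\lambda(0)<1/2$ for $\lambda\le1$, we have $w\le2$. Also
$Q^\flat(f)=\frac12\langle f,Df\rangle$, where $D$ is the convolution operator
with symbol
\[
\hat D(k)=\int_{(0,t]}(1-\hat p_\lambda(k))\,\zeta(\d\lambda)\in[0,w].
\]

Let $r=\lfloor1/t\rfloor$. We may assume that $r\le L$, as otherwise the sum is
empty. Divide each axis of $\Lambda$ into intervals with lengths in $[r,2r)$.
This divides $\Lambda$ into $n\le N/r$ blocks. Let $P$ be the orthogonal
projection onto the functions that are constant on each block. Such a function
$h$ has $j(h)\le dL/r$. By Proposition~\ref{p:gd}, for every $\nu\in\cD$,
\begin{equation}\label{eq:gd}
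\cE(\rho)-\frac{d\kappa\sigma^2N}{2\beta r}
\le\cE(\nu)-\kappa\,\nu(\langle DS,h\rangle)+\frac{\kappa w}2|h|^2 .
\end{equation}

\noindent\emph{Step 2: a random choice of $h$.}
Let $\theta$ have density $\rho$, and set $Y:=w^{-1}PDS$ and $Z:=Y+\tau\xi$.
Here $\xi$ is an independent standard Gaussian vector in the range of $P$,
which has real dimension $2n$. Since $0\le D\le w$,
$|\nabla Y|^2=w^{-2}\tr(PD^2P)\le n$.

Apply \eqref{eq:gd} with $h=z$ and $\nu=\rho_z$, the conditional density given
$Z=z$, and average over $z$. We have $\E\rho_Z(H)=\rho(H)$,
$\E\langle DS,Z\rangle=w\E|Y|^2$ and $\E|Z|^2=\E|Y|^2+2n\tau^2$.
Lemma~\ref{lem:obs} therefore gives
\[
-\frac{d\kappa\sigma^2N}{2\beta r}
\le\frac{an}{\tau^2}+\Big(\frac b{2\tau^2}-\frac{\kappa w}2\Big)\E|Y|^2+\kappa wn\tau^2 .
\]
With $\tau^2=2b/(\kappa w)$, this becomes
\begin{equation}\label{eq:Y}
\E|Y|^2\le\frac{2d\sigma^2N}{\beta rw}+\frac{2an}b+\frac{8bn}{\kappa w}
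\le\Big((2d+1)\frac{\sigma^2}\beta+\frac{4\beta\sigma^2}\kappa\Big)\frac N{rw}.
\end{equation}

\noindent\emph{Step 3: frequencies.}
By translation invariance, the variables $\hat S(k)$ are orthogonal under
$\rho$. Hence
\[
\E|Y|^2=\sum_k\hat s(k)\,\big(\hat D(k)/w\big)^2\,|Pe_k|^2 .
\]
Let $t/2<\|k\|\le t$, and choose $i$ with $|k_i|=\|k\|$. Then
$1-\cos k_i\ge t^2/10$, while $\cosh\lambda-1\le3t^2/5$ for $\lambda\le t$. By
\eqref{eq:phat}, $\hat D(k)\ge w/7$.

For each coordinate $j$, the mean of $x\mapsto e^{ik_jx}$ over an interval of
length less than $2r$ has modulus at least $\cos(tr)\ge\cos1$. Thus
$|Pe_k|^2\ge(\cos1)^{2d}N$. The proposition follows from \eqref{eq:Y} and
$1/r\le2t$.
\end{proof}

\begin{corollary}\label{cor:tail}
Let $\varphi$ be a profile satisfying \eqref{eq:T}, and let $J=J^1$. There are
numbers $\eta_n\to0$, depending only on $\varphi,d,\beta,\sigma$, such that
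\[
\sum_{0<\|k\|\le2^{-n}}\hat s(k)\le(1+\kappa^{-1})\,\eta_n
\qquad\text{for all $L$ and $\kappa$.}
\]
If $\varphi$ is bounded, the same holds for $J=J^\ell$, uniformly in $\ell\ge1$.
\end{corollary}

\begin{proof}
By Bernstein's theorem, $\varphi(t)=\int e^{-\lambda t}\mathfrak m(\d\lambda)$
for a positive measure $\mathfrak m$. It has no mass at zero, since $\varphi$
vanishes at infinity. Thus $J^\ell$ is a mixture:
\begin{equation}\label{eq:mix}
J^\ell(x)=Z_\ell^{-1}\int p_{\lambda/\ell}(x)\coth^d(\lambda/2\ell)\,\mathfrak m(\d\lambda),
\qquad x\neq0 .
\end{equation}
If $\varphi$ is bounded, then $\mathfrak m$ is finite and
$\int\coth^d(\lambda/2)\mathfrak m(\d\lambda)=\varphi(0+)+Z_1$ is finite. As
$1/y\le\coth y\le1+1/y$, in this case
\begin{equation}\label{eq:Z}
Z_\ell\le\ell^d\int(1+2/\lambda)^d\,\mathfrak m(\d\lambda)\le C\ell^d .
\end{equation}
So in both cases of the statement, \eqref{eq:mix} gives
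$w(t)\ge c\,t^{-d}\,\mathfrak m((0,t])$.

Let $-s$ be the index of regular variation of $\varphi$. Karamata's Tauberian
theorem \cite[Section 1.7]{BGT} states that
$\mathfrak m((0,t])\sim\varphi(1/t)/\Gamma(1+s)$ as $t\downarrow0$. Since
$\varphi$ is decreasing, for all large $j$ we get
\[
\frac{2^{-j}}{w(2^{-j})}\le\frac C{2^{j(d+1)}\varphi(2^j)}
\le C'\int_{2^j}^{2^{j+1}}\frac{\d t}{t^{d+2}\varphi(t)} .
\]
Sum Proposition~\ref{p:ir} over $t=2^{-j}$, $j\ge n$, and use \eqref{eq:T}. For
the finitely many remaining $n$, take $\eta_n=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:sync}}

Replacing $\varphi$ by $\varphi(\cdot/\ell)$, we may take $\ell=1$. Given
$\eta>0$, choose a smooth positive density $\mu$ on $\T$ with
$|\mu(e^{i\cdot})|^2\ge1-\eta$. Since $G\ge0$, Lemma~\ref{lem:var} gives
\[
\kappa\rho(H)\le\cE(\mu^{\otimes N})\le NG(\mu)+\kappa N\eta/2 .
\]
By \eqref{eq:H}, $\sum_k\eps(k)\hat s(k)$ therefore tends to zero as
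$\kappa\to\infty$, uniformly in $L$.

As $J(x)>0$ for $x\ne0$, the function $\eps$ is bounded away from zero on
$\{\|k\|>2^{-n}\}$. Together with Corollary~\ref{cor:tail}, this shows that
\[
\limsup_{\kappa\to\infty}\ \sup_L\ \big(1-R_L(\kappa)\big)\le\eta_n
\qquad\text{for every }n .
\]
Let $n\to\infty$. \qed

\section{Recurrence, weak interaction and incoherence}\label{s.incoherent}

Let $\cL:=\frac{\sigma^2}2\Delta-\nabla V\cdot\nabla$. Differentiating
\eqref{eq:hjb} twice in a direction $f\in\R^\Lambda$ gives
\begin{equation}\label{eq:hess}
(\beta-\cL)\,\partial_f^2V=\kappa\,\partial_f^2H-|\nabla^2V f|^2,\qquad
|\partial_f^2H|\le2Q(f)\le2|f|^2 .
\end{equation}
Put $u:=2V/\sigma^2$, so that $\rho$ is proportional to $e^{-u}$. The maximum
principle yields
\begin{equation}\label{eq:semi}
\partial_f^2u\le\frac\kappa b\,2Q(f).
\end{equation}

\subsection{Proof of Theorem~\ref{th:rec}}

With \eqref{eq:semi} in hand, we follow Mermin \cite{Mer}. Fix an integer
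$n\ge1$. In this proof only, define $\hat S$, $M$ and $\hat s$ with
$e^{in\theta_x}$ in place of $S_x$.

Let $\partial:=\sum_xe^{ik\cdot x}\partial_{\theta_x}$. Integrate by parts, and
apply \eqref{eq:semi} to the real and imaginary parts of $e_k$, to obtain
\[
\rho(|\partial u|^2)=\rho(\bar\partial\partial u)\le\frac\kappa b\,N\eps(k).
\]
The function $F:=\hat S(k)\bar M$ satisfies $|F|\le|\hat S(k)|$ and
$\partial F=in(|M|^2-|\hat S(k)|^2)$. As $\rho(\partial F)=\rho(F\partial u)$,
the Cauchy--Schwarz inequality gives
$(\hat s(0)-\hat s(k))^2\le(\kappa/b)N\eps(k)\hat s(k)$. Since $\hat s(0)\le1$,
\begin{equation}\label{eq:lower}
\hat s(k)\ge\frac{\hat s(0)^2}{2+(\kappa/b)N\eps(k)} .
\end{equation}
Sum over $k$. For every $\eta>0$, convergence of Riemann sums implies
\[
\limsup_{L\to\infty}\hat s(0)^2\,
\int_{[-\pi,\pi]^d}\frac{\d k}{\eta+(\kappa/b)\eps(k)}\le(2\pi)^d .
\]
By recurrence, the integral diverges as $\eta\downarrow0$. Hence
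$\rho(|\bar\mu(e^{in\cdot})|^2)\to0$ for every $n\ge1$, which proves both
assertions. \qed

\begin{remark}
Let $d=1$ and $\varphi(t)=t^{-s}$ with $1<s<2$. Then $w(t)$ and $\eps(t)$ are
both of order $t^{s-1}$. If the game synchronizes, \eqref{eq:lower} shows that
the order $t^{2-s}$ in Proposition~\ref{p:ir} cannot be improved.
\end{remark}

\subsection{Proof of Theorem~\ref{th:main}}

Theorem~\ref{th:sync} shows that (iv) implies (i). Clearly (i) implies (ii),
and Theorem~\ref{th:rec} shows that (ii) implies (iii). It remains to prove
that $J$ is recurrent when \eqref{eq:T} fails. We may take $\ell=1$.

If \eqref{eq:T} fails, the index $-s$ of $\varphi$ satisfies $s\ge2$. If $s>2$,
then $J$ has a finite first moment. So $\eps(k)\le C|k|$, and $J$ is recurrent.
If $s=2$, Karamata's theorem on integrals of regularly varying functions
\cite[Section 1.5]{BGT} gives, for small $k>0$,
\[
\eps(k)\le Ck^2\sum_{1\le x\le1/k}x^2\varphi(x)+C\sum_{x>1/k}\varphi(x)
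\le C'\,\frac{\varphi(1/k)}k .
\]
The substitution $t=1/k$ bounds $\int\d k/\eps(k)$ from below by a positive
multiple of $\int^\infty\d t/(t^3\varphi(t))=\infty$. \qed

\subsection{Proof of Lemma~\ref{lem:weak}}

Let $q(\kappa)$ be the maximum over $\T^\Lambda$ of the operator norm of
$\nabla^2V$. By \eqref{eq:hess} and the maximum principle,
$\beta q\le2\kappa+q^2$. This excludes $q=\beta/2$ when $\kappa<\beta^2/8$. The
implicit function theorem in H\"older spaces, applied to \eqref{eq:hjb}, shows
that $q$ is continuous in $\kappa$. Since $q(0)=0$, we get $q<\beta/2$, and then
$q\le4\kappa/\beta$. Under our assumption, $\nabla^2u$ thus has operator norm
at most $1/16$.

We conclude by the argument of Helffer and Ledoux \cite{Led}. As a function of
a single phase, $u$ oscillates by at most $\pi^2/32$. So the conditional law of
$\theta_x$, given the other phases, has spectral gap at least
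$e^{-\pi^2/32}>5/8$. By the one-dimensional Bochner identity, for smooth $F$,
\[
\rho\big((\partial_x^2F)^2+\partial_x^2u\,(\partial_xF)^2\big)
\ge\tfrac58\,\rho\big((\partial_xF)^2\big).
\]
The off-diagonal part of $\nabla^2u$ has norm at most $1/8$. Therefore
\[
\rho\big((\Delta F-\nabla u\cdot\nabla F)^2\big)
=\rho\big(|\nabla^2F|^2+\nabla F\cdot\nabla^2u\,\nabla F\big)
\ge\tfrac12\,\rho(|\nabla F|^2).
\]
This is equivalent to $\operatorname{Var}_\rho(F)\le2\rho(|\nabla F|^2)$ for all
$F$. Apply it to the real and imaginary parts of $M$. Rotation invariance gives
$\rho(M)=0$, and $|\nabla M|^2=1/N$. \qed

\section{The mean field limit}\label{s.mf}

We prove Theorem~\ref{th:mf}. Part (ii) follows from Theorems~\ref{th:main}
and~\ref{th:rec}. For (i) we compare free energies, in the spirit of Lebowitz
and Penrose \cite{LP}. Corollary~\ref{cor:tail} is what prevents the local phase
from wandering across the torus. Below, $o(1)$ denotes terms that vanish when
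$L\to\infty$ and then $\ell\to\infty$.

\medskip\noindent\emph{Step 1: the interaction.}
By \eqref{eq:mix},
\[
1-\eps(k)\le Z_\ell^{-1}\int\hat p_{\lambda/\ell}(k)\coth^d(\lambda/2\ell)\,
\mathfrak m(\d\lambda).
\]
The sites with $|x|\le\ell$ give $Z_\ell\ge c\ell^d$. Also
$\coth^d(\lambda/2\ell)\le\ell^d(1+2/\lambda)^d$. By \eqref{eq:phat},
\eqref{eq:Z} and dominated convergence, the right side tends to zero as
$\ell\to\infty$, uniformly on $\{\|k\|>2^{-n}\}$, for each $n$. With
Corollary~\ref{cor:tail}, this shows that
$\sum_{k\ne0}(1-\eps(k))\hat s(k)\le o(1)$. Hence, by \eqref{eq:H},
\begin{equation}\label{eq:mfH}
\rho(H)/N\ge\tfrac12\big(1-\rho(|M|^2)\big)-o(1).
\end{equation}

\noindent\emph{Step 2: an upper bound.}
Let $c_\gamma$ be the constant of Lemma~\ref{lem:var} for one player with
$g=-\gamma\cos$. It is the minimum over $\nu$ of $G(\nu)-\gamma\nu(\cos)$, and
the minimizer $\mu^\gamma$ is continuous in $\gamma$. So $c_\gamma$ is concave
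in $\gamma$, with derivative $-\mu^\gamma(\cos)$. The function
\[
\Psi(\gamma):=c_\gamma+\frac{\gamma^2}{2\kappa}
\]
satisfies $\kappa\Psi'(\gamma)=\gamma-F_\kappa(\gamma)$. Since $F_\kappa$ is
bounded and strictly concave, $\gamma_*$ is the only minimizer of $\Psi$ on
$[0,\infty)$. Using $(\mu^{\gamma_*})^{\otimes N}$ as a competitor, and
$\mu^{\gamma_*}(\cos)=\gamma_*/\kappa$, we obtain
\begin{equation}\label{eq:up}
\cE(\rho)/N\le\kappa/2+\Psi(\gamma_*).
\end{equation}

\noindent\emph{Step 3: a lower bound.}
Apply Lemma~\ref{lem:obs} to $\rho$, with $Y=M$ and $\tau=N^{-1/4}$. It gives
$\E G(\rho_Z)\le G(\rho)+C\sqrt N$. The conditional mean $m_Z:=\E[M|Z]$
satisfies $\E|M-m_Z|^2\le\E|M-Z|^2=2\tau^2$.

Write $\kappa m_Z=\gamma_Ze^{i\psi_Z}$ with $\gamma_Z\in[0,\kappa]$, and let
$\mu_Z$ be the rotation of $\mu^{\gamma_Z}$ by $\psi_Z$. For
$g=-\gamma_Z\sum_x\cos(\theta_x-\psi_Z)$, equation \eqref{eq:hjb} separates. So
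$\rho_g=\mu_Z^{\otimes N}$ and $c(g)=Nc_{\gamma_Z}$. By Lemma~\ref{lem:var},
\[
G(\rho_Z)\ge Nc_{\gamma_Z}+N\gamma_Z^2/\kappa+b\Ent(\rho_Z|\mu_Z^{\otimes N}).
\]
Take expectations, and use \eqref{eq:mfH}, \eqref{eq:up} and
$\rho(|M|^2)=\E\gamma_Z^2/\kappa^2+o(1)$. The result is
\begin{equation}\label{eq:final}
\E\big[\Psi(\gamma_Z)-\Psi(\gamma_*)\big]
+\frac bN\,\E\Ent(\rho_Z|\mu_Z^{\otimes N})\le o(1).
\end{equation}

\noindent\emph{Step 4: conclusion.}
Both terms in \eqref{eq:final} are non-negative. The first shows that
$\gamma_Z\to\gamma_*$ in probability, and so $\E\dist(\mu_Z,\cM_\kappa)=o(1)$.
For $f=e^{in\cdot}$, Hoeffding's inequality and the entropy inequality give
\[
\rho_Z\big(|\bar\mu(f)-\mu_Z(f)|^2\big)
\le\frac CN\Big(1+\Ent(\rho_Z|\mu_Z^{\otimes N})\Big).
\]
The second term in \eqref{eq:final} then shows that
$\E\dist(\bar\mu,\mu_Z)=o(1)$. Hence $\rho(\dist(\bar\mu,\cM_\kappa))=o(1)$.
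The assertion on $R_L$ follows from
$\big||M|-\gamma_*/\kappa\big|\le2\dist(\bar\mu,\cM_\kappa)$. \qed

\appendix

\section{The equilibrium}\label{app:eq}

We prove Proposition~\ref{p:eq}.

\medskip\noindent\emph{Existence.}
The game is a potential game in the sense of \cite{MS}; see \cite{HS} for the
mean field counterpart. Indeed, the difference between \eqref{eq:cost} and
\[
\Phi(\alpha):=\E\int_0^\infty e^{-\beta t}\big[\kappa H(X_t)+\tfrac12|\alpha_t|^2\big]\d t
\]
does not depend on $\alpha^x$. By It\^o's formula and \eqref{eq:hjb},
$\Phi(\alpha)=\E V(X_0)+\frac12\|\alpha+\nabla V(X)\|^2$. So
$\alpha_t=-\nabla V(X_t)$ minimizes $\Phi$ and is a Nash equilibrium. Its state
is an elliptic diffusion on a compact manifold, reversible with respect to
$\rho$, and its law therefore converges to $\rho$.

\medskip\noindent\emph{Uniqueness for $\kappa<\beta^2/8$.}
Every Nash equilibrium is a critical point of $\Phi$. For an admissible
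direction $\eta$, Young's convolution inequality gives
$\|\int_0^\cdot\eta\|\le(2/\beta)\|\eta\|$. By the bound on $\nabla^2H$ in
\eqref{eq:hess}, the second derivative of $\Phi$ along $\eta$ is at least
$(1-8\kappa/\beta^2)\|\eta\|^2$. Hence $\Phi$ is strictly convex and has only
one critical point.

\medskip\noindent\emph{Uniqueness among Markovian equilibria.}
Suppose that $\alpha_t=-p(X_t)$ is a critical point of $\Phi$. Then, for almost
every $t$,
\[
p(X_t)=\kappa\,\E\Big[\int_t^\infty e^{-\beta(t'-t)}\nabla H(X_{t'})\,\d t'\,\Big|\,\cF_t\Big].
\]
The law of $X_t$ has full support for $t>0$. By the Markov property and
elliptic regularity, $p$ is smooth and solves
\[
\beta p-\frac{\sigma^2}2\Delta p+(p\cdot\nabla)p=\kappa\nabla H .
\]
Let $\nu\in\cD$ be the invariant density of $X$, and set
$v:=p+\frac{\sigma^2}2\nabla\log\nu$, so that $\operatorname{div}(\nu v)=0$. Put
$\omega_{yx}:=\partial_yp_x-\partial_xp_y=\partial_yv_x-\partial_xv_y$. The
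equation for $p$ reads
\[
\beta v_x+\sum_y\Big(p_y-\frac{\sigma^2}2\partial_y\Big)\omega_{yx}
=\partial_x\Big[\kappa H+b\log\nu+\frac{\sigma^2}2\operatorname{div}p-\frac12|p|^2\Big].
\]
Multiply by $\nu v_x$, sum over $x$, and integrate by parts. The right side
gives zero, and
\[
\beta\,\nu(|v|^2)+\frac{\sigma^2}4\sum_{x,y}\nu(\omega_{yx}^2)
+\sum_{x,y}\nu(v_xv_y\omega_{yx})=0 .
\]
The last sum vanishes by antisymmetry. Hence $v=0$, and $p$ is the gradient of
a smooth function. After the addition of a constant, this function solves
\eqref{eq:hjb} with $g=\kappa H$. Therefore $p=\nabla V$. \qed

\section{Infinitely many players}\label{app:inf}

We prove Corollary~\ref{cor:inf}. By rotation invariance, it suffices to take
$\psi=0$.

\medskip\noindent\emph{Construction.}
Let $\bar X$ be the Markovian equilibrium on $\Lambda$ with initial law $\rho$,
and let $M_t:=M(\bar X_t)$. Reweight the probability by the
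$\cF_0$-measurable density $|M_0|^2/R_L(\kappa)$, and set
$X^x_t:=\bar X^x_t-\arg M_0$. Since $V$ is rotation invariant, $X$ is again the
Markovian equilibrium, from another initial law.

Extend all processes periodically to $\Z^d$, and set
$A^x_t:=\int_0^t\alpha^x_{t'}\d t'$. The maximum principle gives
$|\partial_xV|\le\kappa/\beta$, so the laws of $(X^x_0,A^x,B^x)_{x\in\Z^d}$ are
tight. Take a limit along a sequence $L\to\infty$, with the filtration that it
generates. In the limit the $B^x$ are independent Brownian motions in this
filtration, and $A^x$ has a bounded progressively measurable derivative
$\alpha^x$.

\medskip\noindent\emph{Nash property.}
Consider a deviation of player $x$ of the form
$\sum_{j=1}^ng_j\mathbf 1_{(t_j,t_{j+1}]}$, where $g_j$ is a bounded continuous
function of finitely many coordinates up to time $t_j$. It is admissible in
each finite game, and does not lower her cost there. Since $J$ is summable, the
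cost of the deviation is the expectation of a bounded continuous functional.
The equilibrium cost is the expectation of a non-negative lower semicontinuous
one. So the inequality passes to the limit. Such deviations are dense among the
admissible controls for $\|\cdot\|$, and the cost is continuous in this norm.
Hence the limit is a Nash equilibrium.

\medskip\noindent\emph{Stationarity and order.}
Here expectations refer to the probability before reweighting. By
reversibility,
\[
\E|M_t-M_0|^2\le\sigma^2t\,\rho(|\nabla M|^2)=\sigma^2t/N .
\]
Let $F$ be a bounded Lipschitz function of finitely many phases at finitely
many times. The map $z\mapsto|z|^2F(\bar X-\arg z)$ is Lipschitz on the unit
disc, uniformly in $\bar X$. Therefore, as $L\to\infty$,
\begin{align*}
\E\big[|M_0|^2F(\bar X_{t+\cdot}-\arg M_0)\big]
&=\E\big[|M_t|^2F(\bar X_{t+\cdot}-\arg M_t)\big]+o(1)\\
&=\E\big[|M_0|^2F(\bar X-\arg M_0)\big]+o(1).
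\end{align*}
As $R_L(\kappa)$ stays away from zero, the limit process is stationary.

Finally, by translation invariance, the reweighted mean of $e^{iX^x_0}$ equals
$\rho(|M|^3)/\rho(|M|^2)\ge R_L(\kappa)^{1/2}$. Its limit $m$ is positive. \qed

\end{document}
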